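# Steering Loopy Belief Propagation to the Exact Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Tarlow, Givoni, Zemel and Frey (2011) showed that scheduling and damping can make max-product find the MAP assignment of a binary submodular energy. The resulting beliefs have the right signs, but overcounting distorts their magnitudes. We ask whether the same two freedoms can make the beliefs themselves exact, at all variables at once.

We show that they can, on graphs of any topology. For binary submodular factors of any order, max-product can be steered from zero messages to the exact min-marginals. For Ising ferromagnets with nonnegative fields, at any temperature, sum-product can be steered to the exact marginals in finitely many steps. The first result extends Lovász's theorem on flames in digraphs. The second rests on a correlation inequality: the true magnetizations are a subsolution of the Bethe equations at every vertex.

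## 1 Introduction

Belief propagation (BP) computes exact marginals on a tree, or exact min-marginals in its max-product form. On a graph with cycles, evidence arrives along several routes and is counted more than once. Guarantees for discrete loopy models therefore usually concern either the decoded assignment or the size of the error in the beliefs.

Tarlow et al. (2011) treat max-product as a family of algorithms, indexed by the schedule and the damping. One member of the family reproduces graph cuts. It first routes a maximum flow, then lets messages reinforce one another until they reach a fixed point that decodes to an optimum. As those authors note, the sizes of the final beliefs generally have no interpretation. Yet the sizes are what is needed to measure uncertainty, or to send a correct message from a submodular subproblem to the rest of a larger model.

We ask whether some member of the family counts all the evidence exactly right. Damping only shortens a step that BP already proposes. It cannot reverse a step or overshoot, and on some three-variable models no run produces the exact beliefs. The beliefs also compete with one another: holding one down to its true value weakens the messages that its neighbors need in order to reach theirs.

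We prove that the competition can be resolved in two classical settings.

**(a) Max-product.** For a sum of submodular factors over binary variables, some run makes every belief equal to the exact min-marginal (Theorem 1). After a flow phase, this takes at most $n$ parallel rounds on $n$ variables. For pairwise energies the whole schedule is computable in polynomial time.

**(b) Sum-product.** For an Ising ferromagnet with nonnegative fields, some finite run makes every belief equal to the exact marginal (Theorem 3). There is no assumption on girth, degree or temperature. In contrast, if the graph is connected, has a cycle and has a nonzero field, then no *fixed point* has all beliefs exact (Corollary 2).

Both runs give each message a cap and damp it only when it would pass that cap. The work lies in showing that suitable caps exist. In (a) they come from an uncrossing argument. In (b) they come from a correlation inequality (Theorem 2), which appears to be new and strengthens the cavity bound of Pei (2026). The caps in (b) are defined from the true marginals, so (b) describes what BP can reach and is not an efficient inference method.

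## 2 Background and Notation

### 2.1 Max-Product

Let $V$ be a set of $n$ binary variables, and identify an assignment with the set $S\subseteq V$ of variables labeled 1. We use $a$ for both a factor and its scope, and write $\theta_a(S)$ for $\theta_a(S\cap a)$. The energy is $E(S)=\sum_a\theta_a(S)$.

**Canonical Form:** Each variable $i$ has one unary factor, $u_i\mathbf 1[i\in S]$. Every other factor is submodular, meaning $\theta_a(S)+\theta_a(T)\ge\theta_a(S\cap T)+\theta_a(S\cup T)$, and satisfies
$$\theta_a\ge0,\qquad \theta_a(\emptyset)=\theta_a(a)=0. \tag{1}$$
Any submodular factor takes this form after a constant is dropped and a base vector is moved into the unary factors (Edmonds, 1970). The energy is *graph-structured* if its non-unary factors are the edges of a simple graph. In that case (1) is the form assumed by Tarlow et al.

**Messages:** A message is stored as one number, its value at label 1 minus its value at label 0. Beliefs are $b_i=\sum_{a\ni i}m_{a\to i}$, and $m_{i\to a}=b_i-m_{a\to i}$. The update, in min-sum form, is
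$$F_{a\to i}(m)=\min_{i\in S\subseteq a}g(S)-\min_{i\notin S\subseteq a}g(S),\qquad g(S)=\theta_a(S)+\sum_{k\in S\setminus i}m_{k\to a}.$$
The exact belief is the min-marginal difference
$$b_i^*=\min_{S\ni i}E(S)-\min_{S\not\ni i}E(S).$$

### 2.2 Sum-Product

A *ferromagnet* on a finite simple graph $(V,\mathcal E)$ is a distribution
$$P(\sigma)\propto\exp\Big(\sum_{ij\in\mathcal E}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big),\qquad\sigma\in\{\pm1\}^V,$$
with finite $J_{ij}>0$ and $h_i\ge0$. Expectations are written $\langle\cdot\rangle$. A vertex with $h_i>0$ is a *source*.

Messages are stored as half log-ratios. Once the unary messages $h_i$ have been sent, the beliefs and updates are
$$b_j=h_j+\sum_{i\sim j}m_{i\to j},\qquad F_{i\to j}(m)=f_{ij}\Big(h_i+\sum_{k\sim i,\,k\ne j}m_{k\to i}\Big),$$
where $f_{ij}(y)=\operatorname{artanh}(\tau_{ij}\tanh y)$ and $\tau_{ij}=\tanh J_{ij}$. Since $f'(y)=\tau/(1+(1-\tau^2)\sinh^2y)$, each $f_{ij}$ is an increasing contraction, strictly concave on $[0,\infty)$. The exact belief is $b_j^*=\operatorname{artanh}\langle\sigma_j\rangle$.

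**Correlation Inequalities:** Write $\sigma_A=\prod_{i\in A}\sigma_i$. Every ferromagnet satisfies the following.

- GKS (Griffiths, 1967; Kelly & Sherman, 1968): $\langle\sigma_A\rangle\ge0$ and $\langle\sigma_A\sigma_B\rangle\ge\langle\sigma_A\rangle\langle\sigma_B\rangle$.
- GHS (Griffiths, Hurst & Sherman, 1970): $\big\langle\prod_{r=1}^3(\sigma_r-\langle\sigma_r\rangle)\big\rangle\le0$ for any three spins.
- Strict positivity: $\langle\sigma_i\rangle>0$ if the component of $i$ contains a source, and $\langle\sigma_i\sigma_j\rangle>\langle\sigma_i\rangle\langle\sigma_j\rangle$ if $i$ and $j$ lie in one component. The supplementary material recalls the proof.

### 2.3 Scheduling and Damping

**Definition 1 (Run).** A run starts from $m=0$. In each round, every message $e$ is replaced by
$$\lambda_e m_e+(1-\lambda_e)F_e(m),$$
where $\lambda_e\in[0,1]$ may depend on the message and the round.

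The value $\lambda_e=1$ means that $e$ is not scheduled. A move is thus *legal* exactly when it takes a message to a point between its current value and its update. These are the dynamic schedules and damping allowed by Tarlow et al. Their definition also allows arbitrary initialization, which we exclude because it would make our question trivial.

## 3 Capped Belief Propagation

The scheme has two phases, summarized in Algorithm 1.

> **Algorithm 1: Capped Belief Propagation**
>
> 1. Set all messages to zero.
> 2. *Phase 1.* For max-product, pass messages along shortest augmenting paths until none remains. For sum-product, send the unary messages.
> 3. Choose the caps, by Lemma 3 for max-product or by (9) for sum-product.
> 4. *Phase 2.* Update all messages in parallel, damping each just enough to respect its cap, until all caps are attained.

### 3.1 Phase 1: Augmenting Paths

For max-product, define the residual factors
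$$r_a(S)=\theta_a(S)-\sum_{i\in S\cap a}m_{a\to i},$$
and let $\rho_i$ be the coefficient of the residual unary factor at $i$. A state is *calibrated* if all beliefs vanish and every non-unary $r_a$ satisfies (1). The initial state is calibrated, and $E=\sum_ar_a$ in any calibrated state.

For non-unary $a$, call $S\subseteq a$ *tight* if $r_a(S)=0$. By submodularity, tight sets are closed under union and intersection. Let $T_a(j)$ be the smallest tight set containing $j$. For each $i\in T_a(j)\setminus j$ there is an arc from $i$ to $j$ through $a$, with positive capacity
$$\min\{r_a(S):j\in S,\ i\notin S\}.$$

An *augmenting path* is a directed path $i_0,\dots,i_N$ with $\rho_{i_0}>0>\rho_{i_N}$. Choose one with $N$ minimal. Let $a_p$ be the factor of its $p$th arc, and let $a_0$ and $a_{N+1}$ be the unary factors of $i_0$ and $i_N$. Let $\delta$ be the least of $\rho_{i_0}$, $-\rho_{i_N}$ and the arc capacities. A *pass* consists of the following moves.

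- For $p=0,\dots,N$, raise $m_{a_p\to i_p}$ by $\delta$.
- For $p=N+1,\dots,1$, lower $m_{a_p\to i_{p-1}}$ by $\delta$.

On graph-structured energies this is the first phase of Tarlow et al.

### 3.2 Phase 2: Capped Updates

In both settings there will be nonnegative coordinates $w$, initially zero, in which the BP update is a nonnegative, monotone map $\Gamma$. Given caps $M\ge0$, Phase 2 is
$$w^0=0,\qquad w^{t+1}=\min\big(M,\Gamma(w^t)\big), \tag{2}$$
with the minimum taken coordinatewise. By induction $w^t\le w^{t+1}\le\Gamma(w^t)$, so every round is legal.

## 4 Phase 1 Analysis

Let $\bar m$ be calibrated, with residuals $r_a$, and let $m=\bar m+d$. Put $d_{k\to a}=\sum_{a'\ni k,\,a'\ne a}d_{a'\to k}$. Since $\bar m_{k\to a}=-\bar m_{a\to k}$,
$$F_{a\to i}(m)-\bar m_{a\to i}=\min_{S\ni i}\gamma(S)-\min_{S\not\ni i}\gamma(S),\qquad \gamma(S)=r_a(S)+\sum_{k\in (S\cap a)\setminus i}d_{k\to a}. \tag{3}$$

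**Lemma 1 (Passes Are Legal).** *Starting from a calibrated state, every move of a pass is legal and the resulting state is calibrated. The pass lowers $\rho_{i_0}$ by $\delta$, raises $\rho_{i_N}$ by $\delta$, and leaves the other $\rho_i$ unchanged.*

*Proof.* This follows from (3) and the absence of shortcuts on a shortest path. The details are in the supplementary material. ∎

**Corollary 1 (Common Minimizer).** *If $E$ is rational-valued or graph-structured, Phase 1 terminates. At that point a single assignment $X$ minimizes every residual factor.*

*Proof.* Rational data may be scaled to integers. Each pass then lowers $\sum_i\max(\rho_i,0)$ by a positive integer. For graph-structured energies the passes are the augmentations of Edmonds and Karp (1972), which terminate for real data as well.

Let $X$ consist of the variables that have a directed path, possibly empty, to a variable with $\rho<0$. Then $\rho\ge0$ outside $X$. Also $\rho\le0$ on $X$, since no augmenting path remains. If $j\in X\cap a$ then $T_a(j)\subseteq X$, so $X\cap a$ is tight. ∎

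## 5 Phase 2 Analysis

Let $\bar m$ be the state at the end of Phase 1. Call $X$ and $V\setminus X$ the two *sides*. Put $s_i=-1$ on $X$ and $s_i=1$ elsewhere, and define
$$w_{a\to i}=s_i(m_{a\to i}-\bar m_{a\to i}),\qquad \psi_a(T)=r_a(X\triangle T)-r_a(X).$$
Then $\psi_a\ge0=\psi_a(\emptyset)$, and $\psi_a$ is submodular on the subsets of either side. As before, $w_{k\to a}$ is the sum of $w_{a'\to k}$ over $a'\ne a$.

**Lemma 2 (Separation of the Sides).** *Let $i$ lie in side $Y$ and let $w\ge0$. In the coordinates $w$, the update is*
$$\Gamma_{a\to i}(w)=\min_{i\in T\subseteq a\cap Y}\Big[\psi_a(T)+\sum_{k\in T\setminus i}w_{k\to a}\Big]. \tag{4}$$
*Moreover $s_ib_i^*=\ell_i$, where $\ell_i=\min_{i\in T\subseteq Y}\sum_a\psi_a(T)$.*

*Proof.* Submodularity of $r_a$, applied to $X\triangle T$ and $X$, gives $\psi_a(T)\ge\psi_a(T\cap X)+\psi_a(T\setminus X)$. For $T\subseteq a$, the function $\gamma$ in (3) satisfies
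$$\gamma(X\triangle T)-\gamma(X)=\psi_a(T)+\sum_{k\in T\setminus i}w_{k\to a}.$$
This is nonnegative, vanishes at $T=\emptyset$, and does not increase when $T$ is replaced by $T\cap Y$. So its minimum over $T\not\ni i$ is zero, and its minimum over $T\ni i$ is (4). The same argument applies to $E(X\triangle T)-E(X)=\sum_a\psi_a(T)$. ∎

We may now work on one side $Y$. We need caps that sum to $\ell_i$ at each variable and that (2) can attain.

**Definition 2 (Admissible Caps).** A *cut* is a tuple $C=(S,(T_a)_a)$ with $S\subseteq Y$ and $T_a\subseteq S\cap a$. It *contains* $i$ if $i\in S$, and it *pays* the cap $M_{a\to k}$ if $k\in(S\cap a)\setminus T_a$. Its cost is
$$c_M(C)=\sum_a\Big[\psi_a(T_a)+\sum_{k\in(S\cap a)\setminus T_a}M_{a\to k}\Big].$$
Caps $M\ge0$ are *admissible* if, for every $i\in Y$, each cut containing $i$ costs at least $\ell_i$.

Taking $T_a=S\cap a$ shows that the value $\ell_i$ is attained. We call a cut *optimal for $i$* if it contains $i$ and costs $\ell_i$.

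**Lemma 3 (Submodular Flames).** *There are admissible caps with $\sum_{a\ni i}M_{a\to i}=\ell_i$ for every $i\in Y$.*

*Proof.* The caps that all equal $\max_i\ell_i$ are admissible. Lower each in turn as far as admissibility allows. Admissibility is preserved by raising caps, so at the end no single cap can be lowered further.

Fix $i$. The cut with $S=\{i\}$ and all $T_a$ empty shows that $\sum_aM_{a\to i}\ge\ell_i$.

Cuts form a lattice under componentwise intersection and union, and $c_M$ is submodular on it. Hence there is a smallest cut $C$ that is optimal for $i$. Suppose $M_{a\to i}>0$. Since this cap cannot be lowered, it is paid by a cut $C'$ that is optimal for some $j$. Now $C\wedge C'$ contains $i$ and $C\vee C'$ contains $j$, so
$$\ell_i+\ell_j\le c_M(C\wedge C')+c_M(C\vee C')\le c_M(C)+c_M(C')=\ell_i+\ell_j.$$
Thus $C\wedge C'$ is optimal for $i$, which forces $C\le C'$. In particular $i\notin T_a$, so $C$ pays $M_{a\to i}$.

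The one cut $C$ therefore pays every positive cap at $i$, and $\ell_i\ge\sum_aM_{a\to i}$. ∎

**Lemma 4 (The Caps Are Attained).** *With these caps, iteration (2) satisfies $w^n=M$.*

*Proof.* Since $w^n\le M$, it suffices to prove $\sum_aw^n_{a\to i}\ge\ell_i$ for each $i$. We unfold this sum into a cut.

Initially only $i$ is reached, at depth 0, and the terms $w^n_{a\to i}$ are pending. Take a pending term $w^{n-q}_{a\to k}$, where $k$ has depth $q$. If it equals $M_{a\to k}$, record that cap. Otherwise, by (4), it equals
$$\psi_a(T)+\sum_{l\in T\setminus k}w^{n-q-1}_{l\to a}$$
for some $T\ni k$, and we record $\psi_a(T)$. Each $l\in T$ not yet reached becomes reached at depth $q+1$, and its terms $w^{n-q-1}_{a'\to l}$ with $a'\ne a$ become pending. For previously reached $l$ we discard $w^{n-q-1}_{l\to a}$, which is nonnegative.

Each variable is reached at most once. Hence depths are at most $n-1$, every pending term can be unfolded, and the process ends. The recorded total is at most the original sum.

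Let $S$ be the set of reached variables, and let $T_a$ be the union of the sets recorded for $a$. A nonnegative submodular function is subadditive, so $\psi_a(T_a)$ is at most the sum of the recorded values of $\psi_a$. Each $k\in S\cap a$ either lies in $T_a$ or had $M_{a\to k}$ recorded. The recorded total is therefore at least $c_M(S,(T_a))$, which is at least $\ell_i$. ∎

These lemmas answer the question for max-product.

**Theorem 1 (Exact Min-Marginals).** *Let $E$ be a sum of submodular factors of any order in canonical form, and suppose it is rational-valued or graph-structured. Algorithm 1 is a finite run of max-product that ends with $b_i=b_i^*$ for every $i$. Phase 2 takes at most $n$ rounds.*

*Proof.* Phase 1 is legal and finite by Lemma 1 and Corollary 1. By Lemma 2, iteration (2) runs independently on the two sides. The beliefs of $\bar m$ vanish, so after $n$ rounds Lemmas 2–4 give $b_i=s_i\sum_aM_{a\to i}=s_i\ell_i=b_i^*$. ∎

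**Damping Is Necessary:** Take a triangle with cost 2 for disagreement on each edge and $u=(3,0,0)$. Then $b^*=(3,3,3)$, and a pairwise factor clips its input to $[-2,2]$. Suitable caps are 3 on the unary message at vertex 1, then 2 on $1\to2$ and $1\to3$, then 1 on $2\to3$ and $3\to2$, and 0 elsewhere.

Without damping, every pairwise message stays in $\{0,2\}$ under every schedule, so $b_2$ is never 3. No fixed point is exact either. If one were, all its pairwise messages would be at least 1, giving $b_1\ge5$.

**Submodularity Cannot Be Dropped:** The three factors of $x_1(1-x_2)+x_1(1-x_3)+x_2x_3$ give $F(0)=0$. Every run stays at zero, although $b_1^*=1$.

## 6 Sum-Product Analysis

Components can be treated separately, and on a component without a source the zero beliefs are exact. So assume that the ferromagnet is connected, has a source, and has at least two vertices. Then $b_j^*>0$ for all $j$. Also $b_j^*\ge h_j$ by GKS, since $\tanh(b_j^*-h_j)$ is the magnetization of $j$ when its own field is removed.

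### 6.1 Messages Defined by the Exact Beliefs

For each edge $ij$, let $z_{i\to j}$ and $z_{j\to i}$ solve
$$z_{i\to j}=f_{ij}(b_i^*-z_{j\to i}),\qquad z_{j\to i}=f_{ij}(b_j^*-z_{i\to j}). \tag{5}$$
There is a unique solution because $f_{ij}$ is a contraction. These are the messages that the edge can sustain when both its endpoints hold their exact beliefs. Our goal is to show that together they supply enough to every vertex.

**Lemma 5 (Edge Formula).** *Let $A$ and $B$ be the means of $\sigma_i$ and $\sigma_j$ when edge $ij$ is deleted, and let $\tau=\tau_{ij}$. For some $\kappa\in(0,1]$,*
$$\tanh z_{i\to j}=\kappa\tau A,\qquad\tanh(b_j^*-z_{i\to j})=\kappa B.$$

*Proof.* Let $C\ge AB$ be the mean of $\sigma_i\sigma_j$ with the edge deleted. Restoring the edge multiplies the weights by $1+\tau\sigma_i\sigma_j$, so
$$\langle\sigma_j\rangle=\frac{B+\tau A}{1+\tau C},\qquad\langle\sigma_i\rangle=\frac{A+\tau B}{1+\tau C}.$$
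By continuity, some $\kappa\in(0,1]$ satisfies $\kappa/(1+\kappa^2\tau AB)=1/(1+\tau C)$. The addition formula for $\tanh$ then gives
$$b_j^*=\operatorname{artanh}(\kappa B)+\operatorname{artanh}(\kappa\tau A),\qquad b_i^*=\operatorname{artanh}(\kappa A)+\operatorname{artanh}(\kappa\tau B).$$
So the pair $\operatorname{artanh}(\kappa\tau A)$, $\operatorname{artanh}(\kappa\tau B)$ solves (5). ∎

### 6.2 A Local Bethe Inequality

Fix a vertex $j$ and write $b=b_j^*$. Let $K$ consist of the edges at $j$ and one further element representing the field $h_j$, even if it is zero. Given a partition of $K$, we *split* $j$ into one spin per part, each inheriting the edges or field in its part. The result is again a ferromagnet. Conditioning some of the new spins to agree merges their parts.

For a partition into two parts $U$ and $K\setminus U$, let $p,q\ge0$ be the means of the two spins. Merging them gives magnetization $\tanh b>0$, which is a positive multiple of $p+q$. So $p+q>0$, and there is a unique *share* $\varphi(U)\in[0,b]$ with
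$$q\tanh\varphi(U)=p\tanh\big(b-\varphi(U)\big). \tag{6}$$
By symmetry $\varphi(U)+\varphi(K\setminus U)=b$. We set $\varphi(K)=b$.

For $U=\{ij\}$ we have $(p,q)=(\tau A,B)$, so Lemma 5 gives $\varphi(\{ij\})=z_{i\to j}$. For the field alone we have $(p,q)=(\tanh h_j,\tanh(b-h_j))$, so its share is $h_j$.

**Lemma 6 (Three Parts).** *Split $j$ into three spins $\sigma_1,\sigma_2,\sigma_3$, whose parts have shares $\varphi_1,\varphi_2,\varphi_3$. Then $\varphi_1+\varphi_2+\varphi_3\ge b$. The inequality is strict if $\langle\sigma_1\sigma_2\sigma_3\rangle>\langle\sigma_1\rangle\langle\sigma_2\rangle\langle\sigma_3\rangle$ in the split model.*

*Proof.* For $\{r,r',r''\}=\{1,2,3\}$, write
$$\mu_r=\langle\sigma_r\rangle,\qquad c_r=\langle\sigma_{r'}\sigma_{r''}\rangle,\qquad\nu=\langle\sigma_1\sigma_2\sigma_3\rangle,\qquad R=\mu_1+\mu_2+\mu_3+\nu.$$
Merging all three spins multiplies the weights by $1+\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3$. Hence
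$$\tanh b=\frac{R}{1+c_1+c_2+c_3}. \tag{7}$$
Merging only $r'$ and $r''$ multiplies them by $1+\sigma_{r'}\sigma_{r''}$, and leaves two means in the ratio $(\mu_r+\nu):(\mu_{r'}+\mu_{r''})$.

Put $\pi_r=(\mu_r+\nu)/R$. For $\beta>0$, define $\xi_r(\beta)\in[0,\beta]$ by
$$(1-\pi_r)\tanh\xi_r=\pi_r\tanh(\beta-\xi_r).$$
Then $\varphi_r=\xi_r(b)$. Each $\xi_r$ is continuous, and $\xi_r(\beta)/\beta\to\pi_r$ as $\beta\to0$.

By GKS, $\nu\ge\mu_1\mu_2\mu_3$. If $\nu=0$, then some mean vanishes, say $\mu_3$. In that case $\pi_3=0$ and $\pi_1+\pi_2=1$, so the shares sum to exactly $b$.

Now let $\nu>0$ and suppose that $\sum_r\varphi_r\le b$. We will show that this forces $\sum_r\varphi_r=b$ and $\nu=\mu_1\mu_2\mu_3$, which proves both claims.

*Comparison with independent spins.* Since $\sum_r\pi_r=1+2\nu/R>1$, we have $\sum_r\xi_r(\beta)>\beta$ for small $\beta$. So some $\beta\in(0,b]$ satisfies $\sum_r\xi_r(\beta)=\beta$. Put $t_r=\tanh\xi_r(\beta)\in(0,1)$. Then $\tanh(\beta-\xi_r)=(t_{r'}+t_{r''})/(1+t_{r'}t_{r''})$, and therefore
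$$\pi_r=\frac{t_r+t_1t_2t_3}{t_1+t_2+t_3+t_1t_2t_3}.$$
The numbers $\pi_r$ determine $(\mu_1,\mu_2,\mu_3,\nu)$ up to scale, because $\nu/R=(\sum_r\pi_r-1)/2$ and $\mu_r/R=\pi_r-\nu/R$. They determine $(t_1,t_2,t_3,t_1t_2t_3)$ in the same way. Hence
$$\mu_r=\omega t_r,\qquad\nu=\omega t_1t_2t_3$$
for some $\omega>0$. The inequality $\nu\ge\mu_1\mu_2\mu_3$ gives $\omega\le1$.

*Bounding the pair correlations.* Let $\varepsilon_r=c_r-\mu_{r'}\mu_{r''}$, which is nonnegative by GKS. The GHS inequality reads
$$\sum_r\mu_r\varepsilon_r\ge\nu-\mu_1\mu_2\mu_3=\omega(1-\omega^2)t_1t_2t_3.$$
Number the spins so that $t_1$ is largest. Dividing by $\mu_1=\omega t_1$ gives $\sum_r\varepsilon_r\ge(1-\omega^2)t_2t_3$.

Put $P=1+t_2t_3$ and $Q=t_1(t_2+t_3)$, so that $P-Q>(1-t_2)(1-t_3)>0$. Then
$$1+\sum_rc_r\ \ge\ P+\omega^2Q\ =\ \omega(P+Q)+(1-\omega)(P-\omega Q)\ \ge\ \omega(P+Q),$$
and the last step is strict if $\omega<1$. By (7),
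$$\tanh b\le\frac{t_1+t_2+t_3+t_1t_2t_3}{P+Q}=\tanh\beta,$$
again strictly if $\omega<1$. But $\beta\le b$. Hence $\beta=b$ and $\omega=1$, as required. ∎

**Theorem 2 (Local Bethe Inequality).** *At every vertex $j$,*
$$b_j^*\le h_j+\sum_{i\sim j}z_{i\to j}. \tag{8}$$
*Every cycle contains a vertex at which the inequality is strict.*

*Proof.* Let $U,U'\subseteq K$ be disjoint and nonempty. If $U\cup U'\ne K$, Lemma 6 gives
$$\varphi(U)+\varphi(U')\ge b-\varphi\big(K\setminus(U\cup U')\big)=\varphi(U\cup U').$$
If $U\cup U'=K$, the same holds with equality. So $\varphi$ is subadditive, and $b=\varphi(K)$ is at most the sum of the shares of the single elements. This is (8).

Given a cycle, choose a vertex $j$ on it that is nearest to the set of sources. Let the first two parts be the two cycle edges at $j$, and let the third be the rest of $K$. A shortest path from $j$ to the sources meets the cycle only at $j$, so $\mu_3>0$. The first two spins are joined through the remainder of the cycle, so $c_3>\mu_1\mu_2$. By GKS, $\nu\ge\mu_3c_3>\mu_1\mu_2\mu_3$. Lemma 6 is then strict, and subadditivity on the third part makes (8) strict. ∎

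**Corollary 2 (No Exact Fixed Point).** *On a connected ferromagnet with a cycle and a source, no sum-product fixed point has $b=b^*$.*

*Proof.* Its messages would solve (5) and hence equal $z$. This would give equality in (8) at every vertex. ∎

### 6.3 Reaching the Exact Marginals

We obtain the caps by trimming the surplus in (8):
$$M_{i\to j}=\alpha_jz_{i\to j},\qquad\alpha_j=\frac{b_j^*-h_j}{\sum_{i\sim j}z_{i\to j}}\in[0,1], \tag{9}$$
with $0/0=0$. The beliefs of $M$ are exactly $b^*$. Since $M\le z$,
$$F_{i\to j}(M)=f_{ij}(b_i^*-M_{j\to i})\ \ge\ z_{i\to j}\ \ge\ M_{i\to j}. \tag{10}$$
So the caps can sustain one another. It remains to reach them from zero.

**Theorem 3 (Exact Marginals).** *For every ferromagnet, Algorithm 1 is a finite run of sum-product that ends with $b_j=b_j^*$ for every $j$.*

*Proof.* Apply (2) to the pairwise messages, with $w=m$ and $\Gamma=F$. The iterates $m^t$ increase to a limit $L=\min(M,F(L))$.

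*Step 1: $L_e>0$ whenever $M_e>0$.* For each non-source $j$, choose a neighbor $p(j)$ that is nearer to the sources. Then $\alpha_j>0$, because $b_j^*>0=h_j$. Also $z_{p(j)\to j}>0$ by Lemma 5, because $p(j)$ reaches a source without using its edge to $j$. Thus $M_{p(j)\to j}>0$, and induction on distance gives $L_{p(j)\to j}>0$.

Call $i\to j$ *starved* if $M_{i\to j}>0=L_{i\to j}$. In that case $F_{i\to j}(L)=0$, so $h_i=0$ and $L_{k\to i}=0$ for all $k\ne j$. Hence $j=p(i)$. By (10), some $k\ne j$ has $M_{k\to i}>0$. Then $k\to i$ is starved too, so $i=p(k)$. Repeating this produces vertices ever farther from the sources, which is impossible.

*Step 2: $L=M$.* Otherwise let $\eta$ be the minimum of $L_e/M_e$ over the positive caps. By Step 1, $0<\eta<1$. For a positive cap $M_e$, write $F_e(M)=f(y)$, where $y>0$. Monotonicity, strict concavity and (10) give
$$F_e(L)\ge f(\eta y)>\eta f(y)\ge\eta M_e.$$
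Hence $L_e>\eta M_e$ for every positive cap, contradicting the choice of $\eta$.

*Step 3: the limit is attained in finite time.* Call $e=(i\to j)$ *late* if $m_e^t<M_e$ for all $t$. Since $F_e(m^t)\to F_e(M)$, a late message has $F_e(M)=M_e>0$. By (9) and (10), this forces $\alpha_j=1$. Moreover, some input $k\to i$ with $k\ne j$ is late, since otherwise $F_e(m^t)=F_e(M)$ for all large $t$.

Following late inputs backward gives an infinite non-backtracking walk on which every vertex has $\alpha=1$. Such a walk contains a cycle. But by Theorem 2, every cycle has a vertex with $\alpha<1$. So no message is late, and $m^t=M$ for some finite $t$. ∎

**Higher-Order Factors:** Unlike Theorem 1, this result does not extend to submodular factors of order three. Consider the two factors
$$1+\tfrac12(\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3)+\epsilon\,\sigma_1\sigma_2\sigma_3\qquad\text{and}\qquad1+\tfrac12\sigma_2\sigma_3.$$
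For small $\epsilon>0$ their negative logarithms are submodular. Each has uniform single-variable marginals, so every run stays at zero. Yet $\langle\sigma_1\rangle=2\epsilon/5$.

## 7 Convergence Guarantees

For a graph-structured energy on a connected graph, Phase 1 makes $O(n|\mathcal E|)$ passes (Edmonds & Karp, 1972), each with at most $2n$ moves. The exact min-marginals thus appear within $O(n^2|\mathcal E|)$ rounds. For integer factors of higher order, our argument gives the pseudo-polynomial bound of $\sum_i|u_i|$ passes.

In either case the caps can be computed in polynomial time. The amount by which a cap can be lowered in Lemma 3 is found by minimizing $c_M$, for each $j$, over the cuts that contain $j$ and pay that cap. This and the computation of $\ell_j$ are submodular minimizations over lattices of sets, which take polynomial time (Grötschel, Lovász & Schrijver, 1988). We do not claim a speedup over computing the min-marginals directly.

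For sum-product we have proved that the stopping time is finite, but we have not bounded it. When all fields are positive, the approach has an explicit rate. Let $\zeta=\min_ih_i/b_i^*$. Concavity gives $F_{i\to j}(0)=f_{ij}(h_i)\ge\zeta f_{ij}(b_i^*)\ge\zeta M_{i\to j}$, and then $F(\eta M)\ge(\eta+(1-\eta)\zeta)M$ for $\eta\in[0,1]$. By induction,
$$\big(1-(1-\zeta)^t\big)M\le m^t\le M.$$
An efficient way to compute these caps exactly should not be expected, since computing the mean magnetization of a ferromagnet is #P-hard (Sinclair & Srivastava, 2014).

Either run can be continued with undamped parallel updates. Since $M\le\Gamma(M)$ and $\Gamma$ is monotone, continuous and bounded, the coordinates $w$ increase to an ordinary BP fixed point. For max-product, the optimal assignment $X$ minimizes every belief at that fixed point. So the continued run belongs to the family of Tarlow et al. and converges to an optimal fixed point, passing through the exact min-marginals on the way.

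## 8 Related Work

Phase 1 for graphs, and the separation into independent regions in Lemma 2, are due to Tarlow et al. (2011). Our extension to higher-order factors uses the shortest-path exchange argument of polymatroidal and submodular flows (Lawler & Martel, 1982; Kolmogorov, 2012). What we add there is that each exchange is a sequence of legal BP moves. Kohli and Torr (2008) compute min-marginals by solving a modified flow problem for each variable, and the COMPOSE framework of Duchi et al. (2007) uses such values as messages. Theorem 1 shows that a single state of ordinary max-product can hold all of them.

Lovász (1973) proved that every rooted digraph has a spanning subgraph that preserves each edge-connectivity from the root and has exactly these connectivities as its in-degrees. Such a subgraph is called a *flame*. Joó (2021) extended the theorem to real capacities and gave a strongly polynomial algorithm; see also Szeszlér (2025). For graph-structured energies, Lemma 3 is this known result. Our proof carries Lovász's uncrossing argument over to sums of submodular functions. We know of no earlier link between flames and BP.

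Other routes to exact marginals change the computation. They correct the beliefs on a single loop (Weiss, 2000), add a loop series (Chertkov & Chernyak, 2006), or pass to a tree of self-avoiding walks (Weitz, 2006). Pitkow, Ahmadian and Miller (2011) show that some marginals cannot be produced by a stable BP fixed point even if the parameters are changed. Our runs keep the graph, the parameters and the update rule. Monotonicity and concavity of ferromagnetic BP, which we use in Theorem 3, also underlie the convergence analysis of Koehler (2019).

Theorem 2 belongs to a line of magnetization bounds that includes the mean-field bound of Thompson (1971) and the Bethe bound of Krinsky (1975). The closest statement we know is Lemma 2.1 of Pei (2026), given there for uniform couplings and fields. It uses the edge-restoration identity in the proof of Lemma 5, and yields (8) with $z_{i\to j}$ replaced by $\operatorname{artanh}(\tau A)$. Our term $\operatorname{artanh}(\kappa\tau A)$ is never larger, and it is strictly smaller when $A>0$ and the edge lies on a cycle. It also depends only on the coupling and the exact marginals of the original model, which is what gives (10).

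Saade, Krzakala and Zdeborová (2017) bound the zero-field correlation matrix $\chi$ by the inverse of the Bethe Hessian $H$ at high temperature. To first order in the fields, (8) is the entrywise inequality $H\chi\le I$, at every temperature.

## 9 Conclusions

Scheduling and damping can remove the overcounting of loopy BP exactly, and at all variables simultaneously. For max-product this holds for binary submodular factors of any order. For sum-product it holds for all ferromagnets with nonnegative fields, even though on loopy graphs the exact state is transient.

Two questions remain open. Theorem 1 allows unary terms of both signs, because the flow phase cancels them against each other. We have no such phase at positive temperature, and we do not know whether Theorem 3 holds for fields of mixed sign. We also do not know whether the number of sum-product rounds can be bounded in terms of $n$ alone, as it is in Lemma 4.

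## A Supplementary Material

**Proof of Lemma 1.** Residuals and tight sets refer to the state $\bar m$ at the start of the pass, and $d=m-\bar m$.

Because the path is shortest, $T_{a_p}(i_p)$ contains no $i_q$ with $q\le p-2$. Consecutive arcs use different factors: if $a_p=a_{p+1}=a$, then $i_{p-1}\in T_a(i_p)\subseteq T_a(i_{p+1})$, a contradiction. In particular, the pass changes each message at most once.

*An exchange inequality.* Fix a non-unary factor $a$ on the path and let $I=\{p:a_p=a\}$. For $p\in I$, define
$$W_p=\bigcup_{q\in I,\ q\ge p}T_a(i_q),\qquad D_p(S)=\delta\sum_{q\in I,\ q\ge p}\big(\mathbf 1[i_q\in S]-\mathbf 1[i_{q-1}\in S]\big).$$
The set $W_p$ is tight. It contains every variable appearing in $D_p$, and no $i_q$ with $q\le p-2$. We claim that
$$r_a(S)\ge D_p(S)\qquad\text{for all }S\subseteq a. \tag{11}$$
Use downward induction on $p\in I$. Let $p'$ be the next larger element of $I$, taking $W_{p'}=\emptyset$ and $D_{p'}=0$ if there is none. Since $W_{p'}$ is tight,
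$$r_a(S)\ge r_a(S\cap W_{p'})+r_a(S\cup W_{p'}).$$
The first term is at least $D_{p'}(S\cap W_{p'})=D_{p'}(S)$. The second is nonnegative. If $i_p\in S$ and $i_{p-1}\notin S$, it is at least $\delta$, because $i_{p-1}\notin W_{p'}$ and the $p$th arc has capacity at least $\delta$. This proves (11).

*Forward moves.* The unary move is legal because $\rho_{i_0}\ge\delta$. For $p\ge1$, all entries of $d$ are nonnegative and $d_{i_{p-1}\to a_p}=\delta$. Apply (3) with $a=a_p$ and $i=i_p$. The minimum over sets omitting $i_p$ is zero. A set containing $i_p$ either contains $i_{p-1}$ or has residual at least $\delta$, and in both cases $\gamma\ge\delta$. The update therefore exceeds the current message by at least $\delta$.

*Backward moves.* The unary move is legal because $\rho_{i_N}\le-\delta$. Consider the move for $p\le N$, with $a=a_p$ and $i=i_{p-1}$. At this moment the beliefs equal $\delta$ at $i_0,\dots,i_{p-1}$ and vanish elsewhere. Using $d_{k\to a}=b_k-d_{a\to k}$ in (3) gives
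$$\gamma(S)=r_a(S)-D_p(S)-\delta\,\mathbf 1[i_{p-1}\in S]+\delta\,\big|\{q\le p-2:\ i_q\in S,\ q\notin I\}\big|$$
for $S\subseteq a$. By (11), $\gamma\ge0$ on sets omitting $i_{p-1}$. The set $W_p$ contains $i_{p-1}$ and has $\gamma(W_p)=-\delta$. So the update lies at least $\delta$ below the current message.

*The final state.* Each variable on the path has received one increase and one decrease of $\delta$, so all beliefs vanish. The new residual of $a$ is $r_a-D_{\min I}$. It is nonnegative by (11), and it vanishes on $\emptyset$ and on $a$. The only unary messages changed are those at $i_0$ and $i_N$. ∎

**Strict Positivity in Ferromagnets.** By GKS, magnetizations are nondecreasing in all couplings and fields. Deleting everything except one source $k$ and a path from $i$ to $k$ shows that $\langle\sigma_i\rangle\ge\tanh(h_k)\prod_{\text{path}}\tau>0$.

For the covariance, condition on all spins outside a shortest path from $i$ to $j$. What remains is a chain with positive couplings and finite fields, so the conditional covariance of its endpoints is positive. The two conditional means are increasing functions of the outside spins. Increasing functions of a ferromagnet have nonnegative covariance (Fortuin, Kasteleyn & Ginibre, 1971). The law of total covariance now gives $\langle\sigma_i\sigma_j\rangle>\langle\sigma_i\rangle\langle\sigma_j\rangle$. ∎
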